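\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}

\begin{document}

\title{\bf Prescribed-Time Extremum Seeking with Delayed, Rate-Limited Inputs: When It Can Be Exact, and the Optimal Accuracy When It Cannot}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the limits of prescribed-time extremum seeking (PT-ES) for smooth, strongly concave static maps whose $n$ inputs are rate-limited and have known constant delays $D_1,\dots,D_n$. Bounds on the curvature, the smoothness and the location of the optimizer are assumed known. With noise-free measurements, exact convergence in prescribed time is possible \emph{if and only if at most one input is delayed}. With two or more delayed inputs, we find the best worst-case error of any causal feedback at a fixed time $T$. It is of order $V^{-pg(T)}+\delta^{p/(p+1)}$, where $V\ge1$ is the rate limit, $\delta\le1$ is a known noise bound, the $p$th derivatives of the map are Lipschitz, and $g$ solves an explicit recursion in the delays. An act-and-wait feedback with bounded gains attains this order. Without noise and with $V$ fixed, the optimal convergence is doubly exponential, $\exp(-\Theta(e^{\lambda t}))$, where $\lambda$ is the positive root of $\sum_i\max\{0,1-pe^{-\lambda D_i}\}=1$.
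\end{abstract}

\section{Introduction}

\subsection{Literature on extremum seeking (ES) with delays}
ES steers the input of an unknown map to its optimizer using output measurements alone \cite{KW}. For quadratic maps, input delays, possibly different in each channel, were compensated by predictor feedback in \cite{OKT} and by sequential predictors in \cite{MK}. More recently, unbiased exponential convergence was obtained in discrete time for multivariable quadratic maps with unknown time-varying delays \cite{JFY}. For multivariable non-quadratic maps with delays, practical exponential stability was established in \cite{LZS}.

\subsection{Literature on finite-in-time ES}
Without delays, nonsmooth feedback gives practical fixed-time ES \cite{PK}, and growing gains and frequencies give unbiased PT-ES \cite{YDK}. Yilmaz and Krstic \cite{YK} used chirps and singular gains for scalar maps with delay. Espitia, Poveda and Krstic \cite{EPK} removed the singularity by means of time-periodic delayed feedback \cite{Kar,Ins}. Their paper is our starting point. It proves local, practical convergence on compact time intervals for quadratic maps, provided that the probing is fast enough. It covers one input with a delay, and several inputs without delay.

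Each of these works analyzes a particular algorithm. They leave open whether \emph{any} algorithm can find the optimizer of a general delayed map by a deadline, and how fast the probing must be for a given accuracy. Gain limitations for prescribed-time regulation, a different problem, are studied in \cite{ACVC}.

\subsection{Literature on the complexity of search}
Minimax search for a scalar maximum with batched or delayed evaluations goes back to \cite{AW,BW}. Multivariable search in a few rounds is studied in \cite{BL} on grids. The closest result to our lower bounds is \cite[Thm.~2(b)]{Log}, which bounds the error achievable on smooth strongly convex functions with a fixed number of rounds of finitely many evaluations. In these models the evaluations are counted, and all coordinates of a query are chosen with the same information. In ES, a whole curve is observed, and each coordinate is chosen with information of a different age.

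We borrow three ideas. Hiding the optimizer in unexplored regions is the classical method of \cite{NY}. Locating a maximum roughly and then fitting a local polynomial is the two-stage method of \cite{BGZ}. Alternating between acting and waiting comes from \cite{Ins,Kar,EPK}. The noise exponent $p/(p+1)$ is also known for discrete evaluations; see \cite{Log}.

\subsection{Contributions}
We consider smooth, strongly concave maps with known bounds and known constant delays. We allow every well-posed causal feedback whose inputs have bounded rates, the constraint that also motivates \cite{SK}.
\begin{enumerate}
\item Noise-free PT-ES can be exact if and only if at most one input is delayed (Theorem~\ref{t1}). In that case, any deadline beyond the delay can be met with a finite rate. Otherwise there are $C^\infty$ maps on which the optimizer is never reached.
\item For two or more delayed inputs, we find the minimax error at each fixed deadline, up to factors independent of the rate limit and the noise level (Theorem~\ref{t2}). A feedback with bounded gains attains it and keeps it for all later times.
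\item For two or more delayed inputs and no noise, we find the optimal convergence rate (Theorem~\ref{t3}). It is doubly exponential, with an exponent given by a characteristic equation in the delays.
\end{enumerate}
To our knowledge, no matching upper and lower bounds were available for this problem. Both configurations of \cite{EPK} lie on the favorable side of the dichotomy, whereas a multivariable map with an output delay does not.

\subsection{Organization}
Section~\ref{s2} formulates the problem and explains the key idea. Section~\ref{s3} constructs two seekers and a family of hard maps. Section~\ref{s4} contains the main results and a discussion. Examples and conclusions follow in Sections~\ref{s5} and~\ref{s6}.

\textbf{Notation:} $|\cdot|$ is the Euclidean norm, $e_i$ is the $i$th unit vector, and $s_+=\max\{s,0\}$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on the delays and on the parameters $n,p,\mu,L,M$ introduced below. Numbered constants have the same dependence but stay fixed.

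\section{Preliminaries and problem description}\label{s2}

Consider the output
\begin{equation}\label{plant}
y(t)=Q(x(t))+w(t),\qquad x_i(t)=\theta_i(t-D_i),
\end{equation}
where $\theta(t)\in\R^n$ is the input, $\theta(t)=0$ for $t\le0$, and the noise satisfies $|w(t)|\le\delta\le1$ for all $t$. We order the channels so that $D_1\ge\dots\ge D_n\ge0$, and let $d$ be the number of positive delays. An output delay corresponds to $D_1=\dots=D_n$.

\subsection{Maps and seekers}
Fix an integer $p\ge1$ and numbers $0<\mu<L$ and $M>0$. The class $\cQ$ consists of the maps $Q\in C^p(\R^n)$ such that:
\begin{itemize}
\item $Q+\frac\mu2|\cdot|^2$ is concave and $Q+\frac L2|\cdot|^2$ is convex;
\item the maximizer $\theta^\star$ satisfies $|\theta^\star|\le1$;
\item if $p\ge2$, the partial derivatives of order $p$ are $M$-Lipschitz.
\end{itemize}
The first condition makes $\nabla Q$ $L$-Lipschitz. Any known bound on $|\theta^\star|$ reduces to the second by scaling.

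A \emph{seeker} is a causal rule $\theta(t)=F_t(y|_{[0,t]})$. It may depend on all the parameters of the problem, but not on $Q$ or $w$. We require it to be well posed. That is, for every $Q\in\cQ$ and every admissible $w$, the loop has exactly one continuous solution $\theta$ on each interval $[0,t]$. For $w=0$, this solution must be a Borel function of $Q$, in the topology of locally uniform convergence.

A seeker has \emph{rate limit} $V$ if each $\theta_i$ is $V$-Lipschitz along all these solutions. The best accuracy that can be guaranteed from time $T$ on is
\begin{equation}
E(T,V,\delta)=\inf\ \sup_{Q\in\cQ,\ |w|\le\delta}\ \sup_{t\ge T}|\theta(t)-\theta^\star|,
\end{equation}
where the infimum is over the seekers with rate limit $V$.

\subsection{Key idea: a curve must cover a box}
The following heuristic count motivates the definitions. Exploring a neighborhood of $\theta^\star$ with resolution $h$ locates $\theta^\star$ within about $h^p$. Suppose that the resolution at time $t$ is $h=V^{-g(t)}$. The coordinate $x_i(t)$ was chosen at time $t-D_i$, when the uncertainty was $V^{-pg(t-D_i)}$. The path must therefore cover a box with these side lengths, and it crosses about $V/h$ cells of size $h$ per unit time. Equating the two numbers of cells gives
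\[
\sum_{i=1}^n\big(g(t)-pg(t-D_i)\big)_+=1+g(t).
\]
If $d\le1$, this has no finite nonnegative solution: a curve can cover a segment at every resolution. If $d\ge2$, it leads us to define $g(t)=0$ for $t\le D_1$ and
\begin{equation}\label{g}
g(t)=\min_{2\le k\le d}\frac{1+p\sum_{i=1}^kg(t-D_i)}{k-1},\qquad t>D_1.
\end{equation}
The associated characteristic equation is
\begin{equation}\label{char}
\sum_{i=1}^n\big(1-pe^{-\lambda D_i}\big)_+=1.
\end{equation}

Let $D_1=b_0<b_1<\cdots$ enumerate the numbers $D_1+\sum_{i\le d}N_iD_i$ with integers $N_i\ge0$. Put $g_m=g(b_m)$ and $\bar b_m=b_m-b_0$. For $m\ge1$ and $i\le d$, let
\[
m(i)=\min\{l\ge0:\ b_l\ge b_m-D_i\}.
\]
In particular,
\begin{equation}\label{lag}
\bar b_{m(i)}\ge\bar b_m-D_1.
\end{equation}

\begin{lemma}\label{lg}
Let $d\ge2$ and $m\ge1$.
\begin{enumerate}
\item[(a)] $m(1)\le\dots\le m(d)<m$. If $m(i)\ge1$, then $b_{m(i)-1}+D_i\le b_{m-1}$.
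\item[(b)] $g$ is nondecreasing, it equals $g_m$ on $(b_{m-1},b_m]$, and
\begin{equation}\label{bell}
\max_{2\le k\le d}\Big[(k-1)g_m-p\sum_{i\le k}g_{m(i)}\Big]=1.
\end{equation}
\item[(c)] Equation \eqref{char} has a unique positive root $\lambda$, and $ce^{\lambda t}\le g(t)\le e^{\lambda t}$ for $t>D_1$.
\item[(d)] $\sum_l2^{-\bar b_l/2}<\infty$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{a1}.
\end{IEEEproof}

\subsection{Locating the maximizer from samples}
A finite set $Z\subset\R^n$ is \emph{unisolvent} if no nonzero polynomial of degree at most $p$ vanishes on it. An example is $\{0,\dots,p\}^n$.

\begin{lemma}\label{lfit}
Let $Q\in\cQ$, $\xi\in\R^n$ and $0<h\le1$.
\begin{enumerate}
\item[(a)] Let $Z$ be unisolvent and $|\xi-\theta^\star|\le Rh$. The values of $Q$ on $\xi+hZ$, with errors at most $2h^{p+1}$, determine a point within $C_{Z,R}h^p$ of $\theta^\star$.
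\item[(b)] There is $K=K(n,p,\mu,L,M)\ge1$ with the following property. Suppose that $|\xi_i-\theta_i^\star|\le\rho_i$ for all $i$. Let $Y$ list the values of $Q$, with errors at most $h^{p+1}$, on the grid
\begin{equation}\label{grid}
\xi+\Big(h\mathbb Z^n\cap\prod_{i=1}^n[-\rho_i-Kh,\ \rho_i+Kh]\Big).
\end{equation}
Then $|\xi+\Phi(Y)-\theta^\star|\le Kh^p$, for a bounded, globally Lipschitz function $\Phi$ that does not depend on $Q$ or $\xi$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{a2}.
\end{IEEEproof}

\section{Two seekers and a family of hard maps}\label{s3}

We describe each seeker by its path $x$, with $x(t)=0$ for $t\le D_1$, and set $\theta_i(t)=x_i(t+D_i)$. This is causal if $x_i(t)$ is determined by $y|_{[0,t-D_i]}$.

\subsection{Ridge tracking: at most one delayed input}
Let $d\le1$, and write $x=(u,z)$ with $u=x_1$ and $z\in\R^{n-1}$. If $n=1$, omit $z$. The coordinate $u$ moves in open loop from $0$ to $-2$ and then increases at constant speed, so it crosses $u^\star=\theta_1^\star$. The undelayed coordinates must be in the right place when this happens.

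Set
\[
\kappa=\frac{\mu}{2L},\qquad\gamma=1-\kappa,\qquad H=\frac{n+1}{\kappa},
\]
and start from $(u_0,z_0)=(-2,0)$ with $h_0=1/H$. Step $k$ moves along straight segments from $(u_k,z_k)$ through the points $(u_k+ih_k,z_k+h_ke_i)$, $i=1,\dots,n-1$, to $(u_k+nh_k,z_k)$. Let $G_k=(G_k^u,G_k^z)$ be the gradient of the affine function that interpolates $y$ at these $n+1$ points. The step ends with a segment to
\begin{equation}
(u_{k+1},z_{k+1})=\big(u_k+(n+1)h_k,\ z_k+G_k^z/L\big).
\end{equation}
The next step size is
\begin{equation}\label{shrink}
h_{k+1}=\begin{cases}\gamma h_k&\text{if }G_k^u\le\Gamma h_k,\\ h_k&\text{otherwise,}\end{cases}
\end{equation}
where the constant $\Gamma$ is fixed in the proof below.

If $\delta=0$, the estimate of $\theta^\star$ is $\lim_k(u_k,z_k)$. If $\delta>0$, put $h_*=\delta^{1/(p+1)}$ and stop at the first $k$ with $h_k<h_*$. Then visit the points $(u_k,z_k)+h_*Z$ in order of increasing $u$, and apply Lemma~\ref{lfit}(a). Here $Z$ is a fixed unisolvent set whose points have distinct positive first coordinates. Such a set is obtained by translating and slightly perturbing $\{0,\dots,p\}^n$.

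\begin{lemma}\label{lridge}
Let $d\le1$ and $\sigma>0$. Ridge tracking can be run with rate limit $C/\sigma$ and $|\theta|\le C$ so that, by time $D_1+\sigma$, it gives an estimate within $C\delta^{p/(p+1)}$ of $\theta^\star$.
\end{lemma}
\begin{IEEEproof}
Let $z^\star(u)$ maximize $Q(u,\cdot)$, and let $f(u)=\partial_uQ(u,z^\star(u))$. The function $z^\star$ is $(L/\mu)$-Lipschitz. The map $z\mapsto z+\nabla_zQ(u,z)/L$ is a contraction with factor $1-\mu/L\le\gamma^2$ and fixed point $z^\star(u)$. At $x=(u,z^\star(u))$ we have $\nabla Q(x)=(f(u),0)$. The product $\langle\nabla Q(x),\theta^\star-x\rangle$ is at least $\mu|x-\theta^\star|^2$ and at least $|\nabla Q(x)|^2/L$. Hence
\begin{equation}\label{slope}
\mu(u^\star-u)\le f(u)\le L(u^\star-u),\qquad u\le u^\star.
\end{equation}

\textit{Step 1: the path follows the ridge.} In every step that is performed, $\delta\le h_k^2$. The sample points form a fixed nondegenerate simplex scaled by $h_k$, so $|G_k-\nabla Q(u_k,z_k)|\le Ch_k$. Put $\alpha_k=|z_k-z^\star(u_k)|/h_k$. Then
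\[
\alpha_{k+1}h_{k+1}\le\gamma^2\alpha_kh_k+Ch_k.
\]
Since $h_{k+1}\ge\gamma h_k$, this gives $\alpha_{k+1}\le\gamma\alpha_k+C$. Also $\alpha_0\le C$, so $\alpha_k\le C$ for all $k$. Consequently
\begin{equation}\label{G}
|G_k-(f(u_k),0)|\le C_0h_k,
\end{equation}
with $C_0$ independent of $\Gamma$. In particular, $|dz/du|\le C$ along the path. We fix $\Gamma=C_0+L(H+n+1)$.

\textit{Step 2: the steps never overshoot.} We claim that $\Delta_k=u^\star-u_k\ge Hh_k$. This holds for $k=0$, because $\Delta_0\ge1$. Assume it for $k$. If the step size shrinks, then
\[
\Delta_{k+1}\ge(H-n-1)h_k=\gamma Hh_k=Hh_{k+1}.
\]
Otherwise \eqref{shrink}--\eqref{G} give $L\Delta_k>(\Gamma-C_0)h_k$. Thus $\Delta_k>(H+n+1)h_k$, and again $\Delta_{k+1}\ge Hh_{k+1}$. It follows that $(n+1)\sum_kh_k\le3$.

\textit{Step 3: convergence.} Whenever the step size shrinks, \eqref{shrink}--\eqref{G} give $\mu\Delta_k\le(\Gamma+C_0)h_k$. Together with Step~1, this yields
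\begin{equation}\label{near}
|(u_{k+1},z_{k+1})-\theta^\star|\le Ch_{k+1}.
\end{equation}
If $\delta=0$, then $h_k\to0$, so the step size shrinks infinitely often. The path has finite length, so it converges, and \eqref{near} identifies its limit as $\theta^\star$.

If $\delta>0$, the stopping index $k$ is finite by Step~2. At that index $|(u_k,z_k)-\theta^\star|\le Ch_*$. This follows from \eqref{near} if $k\ge1$, and from $h_0<h_*$ if $k=0$. Lemma~\ref{lfit}(a) then gives the error $Ch_*^p$.

In both cases, $u$ needs to travel at most a fixed distance $C$. Let $\theta_1$ travel this distance during $[0,\sigma]$ and then rest, and let $z$ rest once the estimate is found. All speeds are then at most $C/\sigma$.
\end{IEEEproof}

\subsection{Scan-and-wait: two or more delayed inputs}
Let $d\ge2$ and $V>0$. For a design parameter $a\ge1$, set
\[
J_m=\lfloor ag_m+\bar b_m\rfloor.
\]
This sequence is nondecreasing and unbounded, and $J_0=0$. Starting from $\hat\theta^0=0$, stage $j=1,2,\dots$ produces an estimate $\hat\theta^j$. \emph{Block} $m$ consists of the stages $J_{m-1}<j\le J_m$, and may be empty.

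In stage $j$ of block $m$, channel $i$ uses the estimate with index
\[
j(i)=J_{m(i)}\ \ (i\le d),\qquad j(i)=j-1\ \ (i>d).
\]
Note that $j(i)<j$. The stage samples $y$ on the grid \eqref{grid} with
\begin{equation}
h=2^{-j},\qquad\xi_i=\hat\theta_i^{j(i)},\qquad\rho_i=K2^{-pj(i)},
\end{equation}
and sets $\hat\theta^j=\xi+\Phi(Y)$. Only the stages with $2^{-j(p+1)}\ge\delta$ are performed.

The timetable is fixed in advance. Put $\ell_0=1$ and, for $j$ in block $m$,
\begin{equation}\label{ell}
\begin{split}
\ell_j&=2^{-j}\prod_{i\le d}\max\{1,2^{j-pJ_{m(i)}}\}\\
&=\max_{0\le k\le d}2^{(k-1)j-p\sum_{i\le k}J_{m(i)}}.
\end{split}
\end{equation}
The two expressions agree because $J_{m(i)}$ is nondecreasing in $i$. Let $\tau_j=C_1(\ell_{j-1}+\ell_j)/V$, with $C_1$ sufficiently large, and $S_j=\tau_1+\dots+\tau_j$. Stage $j$ occupies the interval
\begin{equation}\label{slot}
[b_{m-1}+S_{j-1},\ b_{m-1}+S_j].
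\end{equation}
In the first half of it, $x$ moves at constant velocity to a fixed corner of the grid. In the second half, $x$ follows a fixed serpentine path through all the grid points at constant speed. Outside the stages, $x$ rests.

\begin{lemma}\label{lscan}
Let $d\ge2$. Scan-and-wait is causal, has rate limit $V$, and keeps $|\theta|\le C$. There is a constant $C_2$ such that, with $S=C_22^a/V$, the latest estimate $\hat\theta(t)$ available at time $t$ satisfies
\begin{equation}\label{up}
|\hat\theta(t)-\theta^\star|\le C\big(2^{-apg(t-S)}+\delta^{p/(p+1)}\big).
\end{equation}
If $\delta=0$ and $a=1$, then also
\begin{equation}\label{upx}
|x(t)-\theta^\star|\le C2^{-cg(t-S)}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
\textit{Step 1: accuracy and speed.} By Lemma~\ref{lfit}(b) and induction, $|\hat\theta^j-\theta^\star|\le K2^{-pj}$. Every grid point of stage $j$ is therefore within
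\begin{equation}\label{diam}
C\max\{2^{-j},2^{-pJ_{m(1)}}\}\le C\min\{1,\ell_j\}
\end{equation}
of $\theta^\star$. Hence $|\theta|\le C$, and the initial move of stage $j$ has length at most $C(\ell_{j-1}+\ell_j)$. The grid has at most $C2^j\ell_j$ points, so the serpentine path has length at most $C\ell_j$. The rate limit follows if $C_1$ is large enough.

\textit{Step 2: causality.} The motion of $x_i$ in stage $j$ depends only on its starting value and on $\hat\theta_i^{j(i)}$. If $i>d$ or $j(i)=0$, this estimate is clearly available in time. Otherwise stage $j(i)$ belongs to a block numbered at most $m(i)$. By \eqref{slot} and Lemma~\ref{lg}(a), it ends no later than
\[
b_{m(i)-1}+S_{j(i)}\le b_{m-1}+S_{j-1}-D_i.
\]
This is $D_i$ units of time before stage $j$ starts, as required.

\textit{Step 3: the total scanning time is finite.} Lemma~\ref{lg}(c) and \eqref{lag} give $g_m\le C(1+g_{m(1)})$, and hence
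\begin{equation}\label{JJ}
J_m\le C(a+J_{m(1)}).
\end{equation}
We sum over $j$ each term of the maximum in \eqref{ell}. The terms with $k=0$ sum to $1$. For $k=1$, by \eqref{JJ} and \eqref{lag}, block $m$ contributes at most
\[
J_m2^{-J_{m(1)}}\le Ca2^{-J_{m(1)}/2}\le Ca2^{-\bar b_m/2}.
\]
For $k\ge2$, the sum over block $m$ is geometric, and is at most twice its last term. By \eqref{bell} and \eqref{lag}, the exponent of that term is
\[
\begin{split}
&(k-1)J_m-p\sum_{i\le k}J_{m(i)}\\
&\quad\le a+(k-1)\bar b_m-pk(\bar b_m-D_1-1)\\
&\quad\le a-\bar b_m+C.
\end{split}
\]
Lemma~\ref{lg}(d) now gives $\sum_j\ell_j\le C2^a$. Thus $S_j\le S$ for all $j$, for a suitable $C_2$.

\textit{Step 4: the estimates.} Both bounds follow from Step~1 if $t-S\le b_0$. Otherwise let $t-S\in(b_{m-1},b_m]$. By \eqref{slot}, all performed stages with $j\le J_m$ have ended by time $t$. Moreover, $J_m\ge ag(t-S)-1$. If the noise stops the seeker earlier, at index $j$, then $2^{-j}<2\delta^{1/(p+1)}$. This proves \eqref{up}.

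If $a=1$, then \eqref{JJ} bounds the left side of \eqref{diam} by $C2^{-cj}$. After stage $J_m$, the path stays in the convex hull of the grids of the stages $j\ge J_m$, where the origin counts as stage $0$. This proves \eqref{upx}.
\end{IEEEproof}

\subsection{Random maps that hide their maximizer}
Let $\chi:\R^n\to[0,1]$ be smooth, equal to $1$ for $|x|\le3/4$ and to $0$ for $|x|\ge1$. Let $U_0,U_1,\dots$ be independent and uniform on $[-1,1]^n$. From now on, $h_j=2^{-j-2}$ and $\beta=(\mu+L)/2$. For amplitudes $0<r_j\le\varepsilon h_j^p$, define
\begin{align}
\zeta_0&=e_1/2,\qquad\zeta_{j+1}=\zeta_j+r_jU_j,\nonumber\\
\psi_j(x)&=\beta r_j\langle U_j,x-\zeta_j\rangle\,\chi\big((x-\zeta_j)/h_j\big),\label{hard}\\
Q_j(x)&=-\tfrac\beta2|x-\zeta_0|^2+\sum_{l<j}\psi_l(x),\nonumber
\end{align}
and $Q=\lim_jQ_j$. Let $B_j$ be the open ball with center $\zeta_j$ and radius $h_j$.

\begin{lemma}\label{lhard}
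There is a constant $\varepsilon\in(0,1/\beta]$ such that, for every realization, $Q$ and all the $Q_j$ belong to $\cQ$, and $Q=Q_j$ outside $B_j$. The maximizer of $Q$ satisfies
\begin{equation}\label{star}
\theta^\star=\zeta_0+\sum_{l\ge0}r_lU_l,\qquad|\theta^\star-\zeta_j|\le h_j/4.
\end{equation}
If $r_j=\varepsilon h_j^{p+j}$, then $Q\in C^\infty$.
\end{lemma}
\begin{IEEEproof}
Take $\sqrt n\,\varepsilon\le1/8$. Then $B_{j+1}\subset\{|x-\zeta_j|\le5h_j/8\}$, and $\psi_j$ is affine on the latter set. So the balls are nested, and $Q=Q_j$ outside $B_j$. By induction, $Q_j$ equals a constant minus $\frac\beta2|x-\zeta_j|^2$ on $B_j$.

The derivatives of $\psi_j$ of order $k$ are bounded by a $k$-dependent constant times $r_jh_j^{1-k}\le\varepsilon h_j^{p+1-k}$. For $k\ge2$, they are supported in the pairwise disjoint shells $3h_j/4\le|x-\zeta_j|\le h_j$. Hence the derivatives of $Q_j-Q_0$ of orders $2$ and $p+1$ are at most $C\varepsilon$, uniformly in $j$. For small $\varepsilon$, it follows that $Q_j\in\cQ$, with maximizer $\zeta_j$.

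The series $\sum_j\psi_j$ converges uniformly with its derivatives up to order $p$, and of all orders if $r_j=\varepsilon h_j^{p+j}$. The conditions defining $\cQ$ pass to the limit, and $\nabla Q(\lim\zeta_j)=0$. Finally, $\sqrt n\sum_{l\ge j}r_l\le h_j/4$.
\end{IEEEproof}

Fix a seeker and let $w=0$. Write $\theta,x$ for its trajectories under $Q$, and $\theta^j,x^j$ for those under $Q_j$. The latter depend only on $U_0,\dots,U_{j-1}$. If $x$ misses $B_j$ on $[0,t]$, then $\theta$ also solves the loop for $Q_j$ on that interval. By uniqueness,
\begin{equation}\label{blind}
\begin{split}
&x([0,t])\cap B_j=\emptyset\ \Longrightarrow\\
&\quad\theta=\theta^j\text{ on }[0,t],\quad x_i=x_i^j\text{ on }[0,t+D_i].
\end{split}
\end{equation}
Also, $x$ misses $B_0$ on $[0,D_1]$, because $x_1=0$ there.

\begin{lemma}\label{lmiss}
Let $d\ge2$, $r_j=\varepsilon h_j^p$ and $\eta\in(0,1)$. With a sufficiently large constant $C_3$, define $a$ and $I_m$ by
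\[
2^a=C_3(1+V)/\eta,\qquad I_m=\lceil ag_m-\bar b_m\rceil.
\]
Then $I_m\ge0$. For every seeker with rate limit $V$, the events
\[
A_m=\{x([0,b_m])\cap B_{I_m}=\emptyset\},\qquad m\ge0,
\]
hold simultaneously with probability at least $1-\eta$.
\end{lemma}
\begin{IEEEproof}
For large $C_3$, Lemma~\ref{lg}(c) gives $I_m\ge0$. We have $I_0=0$, so $A_0$ always holds.

Fix $m\ge1$, and let $k$ attain the maximum in \eqref{bell}. Put $h=h_{I_m}$ and $j_i=I_{m(i)}$ for $i\le k$. Suppose that $A_0,\dots,A_{m-1}$ hold and $A_m$ fails. Since $b_{m(i)}+D_i\ge b_m$, \eqref{blind} gives $x_i=x_i^{j_i}$ on $[0,b_m]$. By \eqref{star}, $x$ comes within $2h$ of $\theta^\star$ during this interval. By the rate limit, some time $s\in(h/V)\mathbb Z\cap[0,b_m]$ therefore satisfies
\begin{equation}\label{hit}
|x_i^{j_i}(s)-\theta_i^\star|\le3h,\qquad i=1,\dots,k.
\end{equation}

For a fixed $s$, the probability of \eqref{hit} is at most $\prod_{i\le k}(3h/r_{j_i})$. To see this, choose the channel $i$ with the largest $j_i$, and consider the $i$th coordinate of $U_{j_i}$. This scalar enters $\theta_i^\star$ with coefficient $r_{j_i}$. It enters no other coordinate of $\theta^\star$ and none of the paths $x^{j_1},\dots,x^{j_k}$. Given all the other random scalars, the other conditions in \eqref{hit} are thus decided, and the $i$th has probability at most $3h/r_{j_i}$. Remove this channel and repeat.

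There are at most $(1+Vb_m)/h$ times $s$. So the probability that $A_m$ is the first event to fail is at most
\[
C(1+V)(1+b_m)\,2^{-(k-1)I_m+p\sum_{i\le k}I_{m(i)}}.
\]
By the choice of $k$ and by \eqref{lag},
\[
\begin{split}
&(k-1)I_m-p\sum_{i\le k}I_{m(i)}\\
&\quad\ge a-(k-1)\bar b_m+pk(\bar b_m-D_1-1)\\
&\quad\ge a+\bar b_m-C.
\end{split}
\]
By Lemma~\ref{lg}(d), the sum of these probabilities over $m$ is at most $C(1+V)2^{-a}$. This is at most $\eta$ if $C_3$ is large.
\end{IEEEproof}

\section{Main results and discussion}\label{s4}

\subsection{Main results}

\begin{theorem}[Exact PT-ES]\label{t1}
Consider \eqref{plant} with $Q\in\cQ$.
\begin{enumerate}
\item[(i)] Let $d\le1$, $T>D_1$ and $V\ge C/(T-D_1)$. There is a seeker with rate limit $V$ such that, for all $Q\in\cQ$ and $|w|\le\delta$,
\[
|\theta(t)-\theta^\star|\le C\delta^{p/(p+1)},\qquad t\ge T.
\]
In particular, if $\delta=0$, then $\theta(t)=\theta^\star$ for all $t\ge T$.
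\item[(ii)] Let $d\ge2$ and $\delta=0$. There is a probability law on $\cQ\cap C^\infty$ with the following property. For every seeker whose inputs have bounded variation on compact intervals, almost surely $x(t)\ne\theta^\star$ for all $t\ge0$. In particular, $\theta$ does not settle at $\theta^\star$ in finite time, whatever the rate limit.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(i) Apply Lemma~\ref{lridge} with $\sigma=(T-D_1)/2$. During $[T-\sigma,T]$, move $\theta$ along a segment to the estimate, and hold it there afterwards. The segment has length at most $C$.

(ii) Use \eqref{hard} with $r_j=\varepsilon h_j^{p+j}$. The path $x$ misses $\theta^\star$ on $[0,D_1]$. Suppose that it almost surely misses $\theta^\star$ on $[0,t]$. The set $x([0,t])$ is compact and the balls $B_j$ shrink to $\theta^\star$, so it misses some $B_j$. By \eqref{blind}, $(x_1,x_2)=(x_1^j,x_2^j)$ on $[0,t+D_2]$.

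Now fix $j$ and condition on $U_0,\dots,U_{j-1}$. Then $(x_1^j,x_2^j)$ on $[0,t+D_2]$ is a fixed rectifiable planar curve, which has zero area. By \eqref{star}, $(\theta_1^\star,\theta_2^\star)$ has a conditional density, so it lies on this curve with probability zero. A union over $j$ shows that $x$ almost surely misses $\theta^\star$ on $[0,t+D_2]$. Since $D_2>0$, induction completes the proof.
\end{IEEEproof}

\begin{theorem}[Optimal accuracy at a prescribed time]\label{t2}
Let $d\ge2$, and let $g$ be given by \eqref{g}. For all $T,V>0$ and $\delta\in[0,1]$,
\begin{equation}\label{LB}
E(T,V,\delta)\ge c\Big[\big(C(1+V)\big)^{-pg(T)}+\delta^{\frac p{p+1}}\Big].
\end{equation}
For every $\sigma\ge C/V$,
\begin{equation}\label{UB}
E(T,V,\delta)\le C\Big[(\sigma V/C)^{-pg(T-\sigma)}+\delta^{\frac p{p+1}}\Big].
\end{equation}
Consequently, for each fixed $T>D_1$,
\begin{equation}\label{sharp}
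E(T,V,\delta)\asymp V^{-pg(T)}+\delta^{p/(p+1)},
\end{equation}
with constants independent of $V\ge1$ and $\delta\in[0,1]$. The bound \eqref{UB} is attained with bounded gains: $\theta(t)$ is a globally Lipschitz function of finitely many past samples of $y$, uniformly in $t$.
\end{theorem}
\begin{IEEEproof}
\textit{Lower bound from the rate limit.} Fix a seeker with rate limit $V$, let $w=0$, and apply Lemma~\ref{lmiss} with $\eta=1/4$. Let $m$ be the least index with $T\le b_m$, and put $j=I_m\le ag(T)+1$. On $A_m$, \eqref{blind} gives $\theta(T)=\theta^j(T)$. Since $\theta^j(T)$ does not depend on $U_j$, the event $|\theta_1^j(T)-\theta_1^\star|\le r_j/4$ has probability at most $1/4$. Thus, with probability at least $1/2$,
\[
|\theta(T)-\theta^\star|>r_j/4\ge c\big(4C_3(1+V)\big)^{-pg(T)}.
\]

\textit{Lower bound from the noise.} Let $\delta>0$, $h=\delta^{1/(p+1)}/4$, and
\[
\tilde Q(x)=Q_0(x)+\beta\varepsilon h^p\langle e_1,x-\zeta_0\rangle\,\chi\big((x-\zeta_0)/h\big).
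\]
As in Lemma~\ref{lhard}, $\tilde Q\in\cQ$, with maximizer $\zeta_0+\varepsilon h^pe_1$. Also $|\tilde Q-Q_0|\le\delta$. The noise-free trajectory for $Q_0$ is thus the trajectory for $\tilde Q$ under the admissible noise $w(t)=(Q_0-\tilde Q)(x(t))$. In one of these two experiments, the error at time $T$ is at least $\varepsilon h^p/2$. The two lower bounds together give \eqref{LB}.

\textit{Upper bound.} If $T-\sigma\le D_1$, the input $\theta\equiv0$ suffices. Otherwise run scan-and-wait with $2^a=\sigma V/(2C_2)\ge2$, so that $S=\sigma/2$. Interrupt it at time $T-\sigma/2$. During $[T-\sigma/2,T]$, move $\theta$ at constant velocity to the latest estimate, and hold it there afterwards. This move has length at most $C$, so it respects the rate limit when $\sigma V$ is large enough. Then \eqref{up} gives \eqref{UB}.

Only finitely many stages are used, on a fixed timetable. Their estimates are Lipschitz in the samples by Lemma~\ref{lfit}(b), and $\theta(t)$ is affine in these estimates with bounded coefficients. This proves the claim about the gains.

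Finally, if $T\in(b_{m-1},b_m]$, take $\sigma=(T-b_{m-1})/2$. Then $g(T-\sigma)=g(T)$, and \eqref{sharp} follows. For $1\le V<C/\sigma$, the upper bound in \eqref{sharp} follows from $E\le1$.
\end{IEEEproof}

\begin{theorem}[Optimal convergence rate]\label{t3}
Let $d\ge2$ and $\delta=0$, and let $\lambda$ be the positive root of \eqref{char}.
\begin{enumerate}
\item[(i)] For every $V>0$, there are a seeker with rate limit $V$ and a number $c_V>0$ such that, for all $Q\in\cQ$ and $t\ge0$,
\[
|x(t)-\theta^\star|+|\theta(t)-\theta^\star|\le C\exp(-c_Ve^{\lambda t}).
\]
\item[(ii)] There is a probability law on $\cQ$ with the following property. For every rate-limited seeker, almost surely there is a finite $A$ such that, for all $t\ge0$,
\[
|x(t)-\theta^\star|\ge\exp(-Ae^{\lambda t}).
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(i) Lemma~\ref{lg}(c) gives $g(s)\ge ce^{\lambda s}-C$ for all real $s$. Insert this in \eqref{upx}, and use $\theta_i(t)=x_i(t+D_i)$.

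(ii) Use \eqref{hard} with $r_j=\varepsilon h_j^p$. Suppose that all the events in Lemma~\ref{lmiss} hold. Given $t$, let $m$ be the least index with $t\le b_m$. By \eqref{star},
\[
|x(t)-\theta^\star|\ge\tfrac34h_{I_m}\ge c2^{-ag(t)}\ge c\exp(-ae^{\lambda t}).
\]
So a finite $A$ exists with probability at least $1-\eta$, and $\eta$ is arbitrary.
\end{IEEEproof}

\subsection{Multivariable maps with an output delay}
\begin{corollary}\label{cor}
Let $n\ge2$ and $y(t)=Q(\theta(t-D))+w(t)$, with $Q\in\cQ$ and $D>0$. Then exact PT-ES with rate-limited inputs is impossible on $\cQ$. Put $q=pn/(n-1)$. For $ND<T\le(N+1)D$, with $N\ge1$ an integer, the exponents in Theorems~\ref{t2} and~\ref{t3} are
\[
pg(T)=\frac{p\,(q^N-1)}{pn-n+1},\qquad\lambda=\frac{\ln q}{D}.
\]
\end{corollary}
\begin{IEEEproof}
Here $d=n$, and the minimum in \eqref{g} is attained at $k=n$. Thus $g(t)=1/(n-1)+qg(t-D)$ for $t>D$. Equation \eqref{char} reads $n(1-pe^{-\lambda D})=1$.
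\end{IEEEproof}

\subsection{Discussion of the main results}

\textit{Scope of the lower bounds.} No restriction is placed on gains, memory or computation. The laws in Theorems~\ref{t1}(ii) and~\ref{t3}(ii) do not depend on the seeker. By conditioning on the random seed, both statements therefore extend to randomized seekers. Since $Q(\theta^\star)-Q(x)$ lies between $\frac\mu2|x-\theta^\star|^2$ and $\frac L2|x-\theta^\star|^2$, the exponent $\lambda$ is also optimal for the output error.

\textit{The role of bounded gains.} For $d\ge2$, Theorem~\ref{t2} supports the design principle of \cite{EPK}: under a rate limit, singular gains cannot improve the order of the accuracy at a prescribed time. The gains must, however, grow as the required error shrinks, for every $d$. Suppose that a seeker has noise-free error at most $\nu$ at time $T$ on all of $\cQ$. Suppose also that noise of any size $\delta\le1$ changes $\theta(T)$ by at most $\Lambda\delta$, where $\Lambda\ge1$. The pair $Q_0,\tilde Q$ above gives
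\[
2\nu+\Lambda\delta\ge c\,\delta^{p/(p+1)}.
\]
Taking $\delta^{1/(p+1)}$ to be a small multiple of $1/\Lambda$ yields $\nu\ge c\Lambda^{-p}$. So the exact convergence in Theorem~\ref{t1}(i) cannot come with Lipschitz sensitivity to noise.

\textit{Why the obstruction is not seen on quadratic maps.} A real-analytic map is determined by its values on countably many segments from the origin with dense directions. Their lengths can be summable, so one rate-limited open-loop sweep identifies $\theta^\star$, whatever the delays. Thus $C^\infty$ cannot be replaced by ``analytic'' in Theorem~\ref{t1}(ii). Some restriction on the inputs is also needed there, since a continuous space-filling sweep of the unit ball reveals $\theta^\star$.

\textit{Limitations.} Our seekers use the delays, the class bounds and the noise bound. The constants have not been optimized, and the grids have size exponential in $n$. With $\delta=0$, ridge tracking takes infinitely many samples in finite time.

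\section{Examples}\label{s5}
The following values are computed from \eqref{g} and \eqref{char}.

\subsection{Two inputs with an output delay}
Take $n=2$, a Lipschitz Hessian ($p=2$), no noise, and $D=5$\,s, the delay in the scalar example of \cite{EPK}. Corollary~\ref{cor} gives $q=4$. For deadlines in $(5,10]$, $(10,15]$ and $(15,20]$ seconds, the optimal error is of order $V^{-2}$, $V^{-10}$ and $V^{-42}$, respectively. The exponent improves only when the deadline passes a multiple of the delay.

\subsection{Distinct input delays}
Take $p=1$ and $(D_1,D_2)=(2,1)$. Then $g(t)=1+g(t-1)+g(t-2)$ for $t>2$, with successive values $1,2,4,7,12,\dots$, and $e^\lambda$ is the golden ratio.

Now take $p=2$ and delays $(1,1,D_3)$. For all $D_3\le1/2$ we have $\lambda=\ln4$, as if the third input were absent. As $D_3$ increases from $1/2$ to $1$, $\lambda$ decreases to $\ln3$.

\section{Conclusion}\label{s6}
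For smooth, strongly concave maps with known bounds, known delays and rate-limited inputs, noise-free PT-ES can be exact precisely when at most one input is delayed. Otherwise the recursion \eqref{g} gives the optimal accuracy at each deadline, and equation \eqref{char} gives the optimal convergence rate. The corresponding limits for acceleration-limited actuators, time-varying delays and unknown plant dynamics are not addressed here.

\appendices

\section{Proof of Lemma~\ref{lg}}\label{a1}
(a) The ordering of the $m(i)$ follows from that of the delays. The number $b_{m-1}+D_i$ belongs to the sequence $(b_l)$ and exceeds $b_{m-1}$, so it is at least $b_m$. Hence $m(i)\le m-1$. If $m(i)\ge1$, then $b_{m(i)-1}+D_i$ belongs to the sequence and is less than $b_m$, so it is at most $b_{m-1}$.

(b) Let $t\in(b_{m-1},b_m]$. By (a), $t-D_i\in(b_{m(i)-1},b_{m(i)}]$, where $b_{-1}=-\infty$. Induction on $m$ gives $g(t-D_i)=g_{m(i)}$, and hence $g(t)=g_m$. Equation \eqref{bell} then restates \eqref{g}. Monotonicity follows from \eqref{g} by induction over intervals of length $D_d$.

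(c) Put $F_k(\lambda)=k-p\sum_{i\le k}e^{-\lambda D_i}$. For $\lambda\ge0$, the left side of \eqref{char} equals $\max_{0\le k\le d}F_k(\lambda)$. We have $F_0,F_1<1$. For $k\ge2$, $F_k$ increases strictly from a nonpositive value to $k$. So there is a unique positive root $\lambda$. At this root,
\begin{equation}\label{roots}
p\sum_{i\le k}e^{-\lambda D_i}\ge k-1,\qquad2\le k\le d,
\end{equation}
with equality for some $k$.

We prove both bounds by induction over intervals of length $D_d$. The inequality $g(t)+1\le e^{\lambda t}$ holds on $[0,D_1]$. For $t>D_1$, use in \eqref{g} a value of $k$ that gives equality in \eqref{roots}. Then
\[
g(t)+1\le e^{\lambda t}+\frac{k-pk}{k-1}\le e^{\lambda t}.
\]
For the lower bound, let $c_0=e^{-\lambda D_1}/(pd)$ and $t>D_1$. We have $g(t-D_i)\ge c_0e^{\lambda(t-D_i)}-c_0e^{\lambda D_1}$, trivially if $t-D_i\le D_1$ and by the induction hypothesis otherwise. By \eqref{roots}, each quotient in \eqref{g} is then at least
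\[
c_0e^{\lambda t}+\frac{1-pkc_0e^{\lambda D_1}}{k-1}\ge c_0e^{\lambda t}.
\]

(d) The sum is at most $\prod_{i\le d}(1-2^{-D_i/2})^{-1}$.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lfit}}\label{a2}
(a) Constants in this part may also depend on $Z$ and $R$. Let $P$ be the least-squares polynomial of degree at most $p$ for the data. Let $\hat\theta$ be the lexicographically first maximizer of $P$ on $B=\{|x-\xi|\le Rh\}$.

If $P_0$ is the Taylor polynomial of $Q$ of degree $p$ at $\xi$, then $|Q-P_0|\le Ch^{p+1}$ on $\xi+hZ$, and $|\nabla(Q-P_0)|\le Ch^p$ on $B$. The fit is linear and reproduces polynomials, so $P-P_0$ is the fit of data bounded by $Ch^{p+1}$. Rescaling to the fixed set $Z$ gives $|\nabla(P-P_0)|\le Ch^p$ on $B$. Since $\theta^\star\in B$, we have $P(\hat\theta)\ge P(\theta^\star)$, and so
\[
\begin{split}
\tfrac\mu2|\hat\theta-\theta^\star|^2&\le Q(\theta^\star)-Q(\hat\theta)\\
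&\le(Q-P)(\theta^\star)-(Q-P)(\hat\theta)\\
&\le Ch^p|\hat\theta-\theta^\star|.
\end{split}
\]

(b) First allow errors up to $2h^{p+1}\le2h^2$. Some grid point is within $\sqrt n\,h/2$ of $\theta^\star$. The first grid point $\xi'$ with the largest reading therefore satisfies $Q(\theta^\star)-Q(\xi')\le(Ln/8+4)h^2$. Hence $|\xi'-\theta^\star|\le Rh$, with $R^2=(Ln/4+8)/\mu$.

Take $Z=\{0,\dots,p\}^n$ and $K\ge\max\{R+p,C_{Z,R}\}$. Then $\xi'+hZ$ lies in the grid, and (a) gives an estimate $\xi+\Phi_0(Y)$ within $Kh^p$ of $\theta^\star$. For data vectors for which $\xi'+hZ$ leaves the grid, set $\Phi_0(Y)=0$. The function $\Phi_0$ is bounded and Borel, and does not depend on $Q$ or $\xi$.

Let $\Phi$ be the convolution of $\Phi_0$ with a smooth probability density supported in $\{\|Y\|_\infty\le h^{p+1}\}$. Then $\Phi$ is bounded and globally Lipschitz. If the errors in $Y$ are at most $h^{p+1}$, then $\xi+\Phi(Y)$ is an average of points within $Kh^p$ of $\theta^\star$, and so is itself within $Kh^p$ of $\theta^\star$.\hfill$\blacksquare$

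\end{document}
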